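\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mc}{\mathcal}
\newcommand{\ot}{\otimes}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{Smoothed Learning of Stationary Hidden Markov Models with Arbitrary Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a polynomial-time algorithm for learning the output law of a stationary hidden Markov model (HMM) from independent samples, with no assumption on the rank, sparsity or mixing of its transition matrix. An adversary chooses a model with $k$ states and $d$ letters. Only the observation matrix is then perturbed, once, by noise of size $\sigma$. The main theorem learns the law of $T$ consecutive outputs within total variation $\epsilon+u_T$, where $u_T$ is the probability that a sample omits at most two letters of the alphabet. In particular $u_T=0$ when $d\ge T+3$, however large $k$ is. The cost is a fixed polynomial in $k,d,T,1/\sigma,1/\epsilon$ and the inverse of the smallest stationary probability. For all $T$, the same method learns every process obtained by merging the alphabet into at most $d-2$ classes. It also learns every unperturbed HMM, including a binary one, when each output comes with a weak random ternary signal about the state.
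\end{abstract}

\section{Introduction}

\subsection{Background}
An HMM generates a sequence over $d$ letters from a Markov chain on $k$ unobserved states. Huang, Ge, Kakade and Dahleh \cite{HGKD} asked whether most stationary HMMs can be learned efficiently, including the overcomplete ones with $k\gg d$. They showed that, outside a null set of parameters, the exact probabilities of strings of length $O(\log_d k)$ yield a minimal realization in polynomial time. With sampled data, their bound depends on the $k$-th singular value of a Hankel matrix, for which they give no general estimate.

Three obstacles separate that result from a polynomial-time learning algorithm.
\begin{enumerate}
\item \textbf{(Informational)} Polynomially many samples need not determine the parameters. Sharan, Kakade, Liang and Valiant \cite{SKLV} prove this for walks on dense regular graphs with random emissions and a small alphabet. We therefore aim for the law of $T$ consecutive outputs, in total variation.
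\item \textbf{(Computational)} In the worst case, learning this law is as hard as learning parity with noise \cite{KMRRSS,MR}. We use smoothed analysis \cite{ST} to give a quantitative meaning to ``most''. A stationary model is perturbed only once, so the same random numbers recur at every time step.
\item \textbf{(Statistical)} Without a singular value bound, one cannot rely on short windows. A learner that lengthens its window step by step risks multiplying its error at each step.
\end{enumerate}

Our main result, Theorem~\ref{thm:main}, overcomes these obstacles whenever a typical sample leaves three letters of the alphabet unused. The unused letters may vary from sample to sample. The transition matrix is arbitrary and is never perturbed, and no relation between $k$ and $d$ is required.

\subsection{Organization}
Section~\ref{sec:form} formulates the problem. The first part of the analysis (Section~\ref{sec:probes}) treats HMMs with \emph{smooth probes}. These are two observable events whose probabilities in each state are slightly random. Theorem~\ref{thm:pieces} shows that every hidden transfer probability over an interval is then close to a combination, with polynomially bounded coefficients, of products of at most seven observable functions. Theorem~\ref{thm:probes} turns this into a learning algorithm whose error does not compound.

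The second part (Section~\ref{sec:stat}) finds smooth probes inside a perturbed stationary model. Moving probability among three letters does not affect a string that avoids those letters, but it does affect their appearance just before and just after the string. A single perturbation thus supplies randomness at the two ends of every interval while leaving the interior fixed.

The classical polynomial-time learners require full-rank transition and observation matrices, and hence $d\ge k$ \cite{MR,HKZ}. The closest overcomplete results are the following two. Sharan et al.\ \cite{SKLV} take random sparse emissions and a sparse, well-conditioned transition matrix with little mass on short cycles. Bhaskara, Chen, Perreault and Vijayaraghavan \cite{BCPV} perturb vector-valued emissions. They require observations of dimension $k^{\Omega(1)}$ and a sparse, well-conditioned transition matrix. Both papers bound the stationary probabilities from below, as we do. Both recover the parameters, which is impossible in our generality. Arbitrary transitions can be handled with conditional queries \cite{KKMZ,LM}, which we do not use. For deterministic automata, see \cite{FKRRSS} on arbitrary transitions with random labels and \cite{Cheng} on random transitions.

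Several ideas in the proof come from elsewhere. Lemma~\ref{lem:pencil} is a quantitative form of an argument of Flanders \cite{Flanders}. Lemma~\ref{lem:glue} is modelled on the tangent space of tensor trains \cite{HRS}. The error reduction is Richardson iteration, as used in space-bounded derandomization \cite{AKMPSV,CDRST,PV}. We also use Maurey's sampling argument \cite{Pisier} and randomized range finding \cite{HMT}. Importance sampling and barycentric spanners \cite{AK} were applied to sequence distributions in \cite{LM}.

\section{Learning problem formulation}\label{sec:form}

\subsection{Preliminaries on HMMs}
The hidden states $x_1,\dots,x_T$ form a Markov chain with at most $k$ states at each time. The output $y_t\in[d]$ is drawn from column $x_t$ of a column stochastic matrix $O_t$. The model is \emph{stationary} if it has one transition matrix $Q$, one observation matrix $O$, and an initial law $\pi=Q\pi$. Write $\pi_t$ for the law of $x_t$. Throughout, $\rho>0$ satisfies
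\[
\pi_t(i)\ge\rho\qquad\text{for all $t$ and $i$.}
\]

Fix a known map $\kappa$ from $[d]$ onto an alphabet $\Sigma$, and put $z_t=\kappa(y_t)$. For an interval $I=[s,t]$, let $P_I$ be the law of $z_I=(z_s,\dots,z_t)$. Call $I$ \emph{interior} if $2\le s\le t\le T-1$. For such $I$, the \emph{transfer probabilities} are
\[
G_I^{ij}(w)=\PP(z_I=w,\ x_{t+1}=i\mid x_{s-1}=j),\qquad w\in\Sigma^I .
\]

Functions on $\Sigma^I$ carry the $\ell_1$ norm $\|\cdot\|$, and ``within'' refers to this norm. Functions on the empty interval are scalars, and $P_\emptyset=1$. The product of functions on adjacent intervals is written $F\ot F'$. The indicator of a letter $a$ at one position is $\mathbf 1_a$. The set $\aco S$ consists of the combinations $\sum c_nF_n$ with $F_n\in S$ and $\sum|c_n|\le1$.

\subsection{Problem formulations}
\begin{definition}[Perturbation]
Let $0<\sigma\le1$. The $\sigma$-perturbation of a column stochastic matrix $\bar O$ is $(1-\sigma)\bar O+\sigma U$, where the columns of $U$ are independent and uniform on the probability simplex.
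\end{definition}

The perturbation is drawn once. The learner then receives independent copies of $(y_1,\dots,y_T)$, together with the numerical parameters appearing in the theorems. It must return a distribution that can be evaluated and sampled in polynomial time. Time counts arithmetic operations on reals and random draws, and it bounds the number of samples. Success probabilities are over the perturbation, the samples and the learner's choices. We take $\epsilon,\delta\in(0,1)$.

Fix known sets $E_-,E_+\subseteq[d]$, called \emph{probes}. For interior $I=[s,t]$ put
\[
h_j=\PP(y_{s-1}\in E_-\mid x_{s-1}=j),\qquad g_i=\PP(y_{t+1}\in E_+\mid x_{t+1}=i).
\]
The following function describes observable events:
\begin{equation}\label{eq:f}
f_I(w)=\PP(y_{s-1}\in E_-,\ z_I=w,\ y_{t+1}\in E_+)=\sum_{i,j}g_i\,h_j\,\pi_{s-1}(j)\,G_I^{ij}(w).
\end{equation}

\begin{definition}[Smooth probes]\label{def:smooth}
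Let $\Phi\ge1$. The probes of a random HMM are $\Phi$-smooth if, for every interior $I$ and every coordinate of $(g,h)$, there is a sigma-field $\mc F$ with two properties. First, $\pi_{s-1}$, all $G_I^{ij}$ and the other coordinates of $(g,h)$ are $\mc F$-measurable. Second, given $\mc F$, the chosen coordinate has a density whose supremum has expectation at most $\Phi$.
\end{definition}

No independence between different intervals is required.

\section{Learning with smooth probes}\label{sec:probes}

\subsection{Algorithm}
For a nonempty subinterval $J\subseteq I$, let $J^-$ and $J^+$ be the parts of $I$ before and after $J$.

\begin{definition}[Pieces]
Let $F$ be a function on $\Sigma^I$ with $\|F\|\le1$. A piece of $F$ on $J$ is a function
\[
w\longmapsto\sum_{l\in\Sigma^{J^-}}\sum_{r\in\Sigma^{J^+}}\chi(l,r)F(l,w,r),\qquad |\chi|\le1 .
\]
The pieces on an empty interval are the scalars in $[-1,1]$.
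\end{definition}

The pieces on $J$ form a compact symmetric convex subset of the unit ball. The algorithm has one stage for each interval $I$. If $I$ is interior, that stage stores $k^2$ functions $\varphi_{I,J,p}$ for each $J\subseteq I$. We call them \emph{atoms}. Their span approximates the pieces of $f_I$ on $J$.

The \emph{dictionary} $\mc D_I$ consists of all products of at most $117$ factors on consecutive intervals covering $I$. Each factor is a letter indicator or an atom created at a stage $I'\subsetneq I$. Hence
\begin{equation}\label{eq:D}
|\mc D_I|\le D:=(1+Td+T^4k^2)^{117}.
\end{equation}
The subroutine $\mathrm{Fit}(\mc D,F)$ of Appendix~\ref{app:fit} approximates $F$ by a combination of elements of $\mc D$. The working accuracy $\eta$ and the tolerances of Fit are specified in Appendix~\ref{app:proofs}.

\begin{algorithm}[H]
\caption{Learning with smooth probes}\label{alg:main}
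Put $m=1/\eta$, $B=\sqrt m/\rho$ and $\mu_\emptyset=1$. For each $I=[s,t]\subseteq[1,T]$, in order of increasing length, perform these steps with fresh samples.
\begin{enumerate}
\item Set $\widetilde P_I=\mathrm{Fit}(\mc D_I,P_I)$. If $I$ is interior, set $\widetilde f_I=\mathrm{Fit}(\mc D_I,f_I)$.
\item Set $\mu_I(w,a)=\mu_{[s,t-1]}(w)\,q(a\mid w)$. Here $q(\cdot\mid w)$ is the normalized positive part of $\widetilde P_I(w,\cdot)$, or is uniform if that part vanishes.
\item If $I$ is interior, do the following for each nonempty subinterval $J\subseteq I$.
\begin{enumerate}
\item Draw $(l_n,r_n)\sim\mu_{J^-}\ot\mu_{J^+}$ independently for $n\le m$. Let $\widehat\psi_n(w)$ be
\[
\frac{\rho\,\widetilde f_I(l_n,w,r_n)}{\mu_{J^-}(l_n)\,\mu_{J^+}(r_n)}\quad\text{clipped to }[0,\mu_J(w)/\rho].
\]
\item For $p\le k^2$, set $\widehat\varphi_p=m^{-1/2}\sum_n\gamma_{pn}\widehat\psi_n$, with independent $\gamma_{pn}$ uniform on $[-1,1]$.
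\item Store $\varphi_{I,J,p}=\mathrm{Fit}(\mc D_J,\widehat\varphi_p)$, clipped pointwise to $[-B\mu_J,B\mu_J]$.
\end{enumerate}
\end{enumerate}
Return $\mu_{[1,T]}$.
\end{algorithm}

The last fit expresses each atom through functions on subintervals of $J$. This allows every stored function to be evaluated by dynamic programming.

\subsection{Smoothed analysis of information complexity}
Let $\mc C_J^n(F)$ be the $\aco$ of all products of at most $n$ factors covering $J$, each a letter indicator or a piece of $F$.

\begin{theorem}[Transfer probabilities from observable pieces]\label{thm:pieces}
Suppose the probes are $\Phi$-smooth. There is $K_2=\poly(k,d,T,\Phi,1/\rho,1/\delta)$ such that the following holds with probability at least $1-\delta/2$. For every interior $I$, all states $i,j$ and all $0<\tau\le1/K_2$,
\[
G_I^{ij}\ \text{ is within }K_2\tau\text{ of }\ K_2\tau^{-5}\,\mc C_I^7(f_I).
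\]
\end{theorem}

By \eqref{eq:f}, the function $\pi_{s-1}(j)G_I^{ij}$ is the mixed derivative of $f_I$ in $g_i$ and $h_j$. Across any cut of $I$, the function $f_I$ is a matrix of rank at most $k$. At most points of a line of low-rank matrices, the direction of the line can be assembled from the rows and columns of the matrix at that point. The proof applies this fact twice. It never requires the hidden state to be recoverable from the outputs.

\subsection{Existence of hard cases}
Some power of $\Phi$ in the running time is necessary unless parity with noise is easy. Noisy parity is the output law of a time-dependent HMM with constant $k$ and $\rho$ \cite{MR}. Attach to each output a ternary signal whose matrix is the $\sigma$-perturbation of a matrix with equal columns. This gives $(3/\sigma)$-smooth probes, as shown in the proof of Theorem~\ref{thm:small}.

Any $n$ samples are within total variation $nT\sigma$ of samples whose signals are independent of the states, and such signals can be simulated. Suppose a learner ran in time $\poly(T)\,\sigma^{-c}$ with $c<1$. Taking $\sigma$ to be a small enough inverse polynomial would then give a polynomial-time learner for noisy parity.

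\subsection{Stability analysis}
For $I=[s,t]$, let $\mc H_I$ be the set of functions
\begin{equation}\label{eq:H}
w\longmapsto\sum_{i,j}v_i\,u_j\,\PP(z_I=w,\ x_t=i\mid x_s=j),\qquad \|u\|_1\le1,\quad\|v\|_\infty\le1 .
\end{equation}
These functions have norm at most $1$, are bounded in absolute value by $P_I/\rho$, and span a space of dimension at most $k^2$. They include $P_I$ and $f_I$. The analysis alternates between two properties, in which $K_3$ and $R$ are polynomially bounded.
\begin{itemize}
\item[$(A_I)$] For each nonempty $J\subseteq I$, every piece of $f_I$ on $J$ is within $K_3\sqrt\eta$ of $K_3\aco\{\varphi_{I,J,p}:p\le k^2\}$.
\item[$(B_I)$] Every element of $\mc H_I$ is within $\eta/(17D)$ of $R\aco\mc D_I$.
\end{itemize}

\begin{lemma}[Error reduction]\label{lem:reduce}
If the conclusion of Theorem~\ref{thm:pieces} holds, and $(A_{I'})$ holds for all interior $I'\subsetneq I$, then $(B_I)$ holds.
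\end{lemma}

\begin{lemma}[One stage]\label{lem:stage}
Suppose that $(B_J)$ holds for all $J\subseteq I$, and that $\|\mu_J-P_J\|\le2|J|\eta$ for all $J\subsetneq I$. With conditional probability at least $1-\delta/(2T^2)$, stage $I$ gives $\|\mu_I-P_I\|\le2|I|\eta$ and, if $I$ is interior, $(A_I)$.
\end{lemma}

Each stage loses accuracy, and Lemma~\ref{lem:reduce} restores it in full. A single inverse polynomial $\eta$ therefore serves for all lengths.

\begin{theorem}\label{thm:probes}
Suppose the probes are $\Phi$-smooth. Algorithm~\ref{alg:main} runs in time $\poly(k,d,T,\Phi,1/\rho,1/\epsilon,1/\delta)$. With probability at least $1-\delta$, its output is within total variation $\epsilon$ of the law of $(z_1,\dots,z_T)$.
\end{theorem}

\section{Learning stationary HMMs}\label{sec:stat}
In this section, \emph{polynomial time} means $\poly(k,d,T,1/\sigma,1/\rho,1/\epsilon,1/\delta)$ with an absolute exponent. Every guarantee holds with probability at least $1-\delta$.

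\subsection{One perturbation of the observation matrix}
Consider a stationary HMM with an arbitrary transition matrix $Q$. Let its observation matrix $O$ be the $\sigma$-perturbation of an arbitrary $\bar O$.

\begin{theorem}[Merged alphabets]\label{thm:merged}
For every $T$ and every given map $\kappa$ on $[d]$ with at most $d-2$ values, the law of $(\kappa(y_1),\dots,\kappa(y_T))$ can be learned within total variation $\epsilon$ in polynomial time.
\end{theorem}

Running this algorithm once for each triple of letters gives the main result.

\begin{theorem}[Main theorem]\label{thm:main}
Let $u_T$ be the probability, in the perturbed model, that $y_1,\dots,y_T$ omits at most two letters of $[d]$. The law of $(y_1,\dots,y_T)$ can be learned within total variation $\epsilon+u_T$ in polynomial time. In particular, the error is at most $\epsilon$ for every $k$, $Q$ and $\bar O$ when $d\ge T+3$.
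\end{theorem}

The theorem also applies to small alphabets that contain rare letters. For example, $u_T\le\sigma T$ if $\bar O$ has three zero rows.

\begin{remark}
If $Q$ is independently $\sigma$-perturbed as well, no assumption on $\rho$ is needed. A coordinate of a uniform probability vector in $\R^k$ is below $x$ with probability at most $kx$. Thus all entries of $Q$ are at least $\sigma\delta/k^3$ except with probability $\delta$, and so are those of $\pi=Q\pi$. Condition on $Q$ and apply the theorems.
\end{remark}

\subsection{Small alphabets}
A little more randomness gives the entire law for every $d\ge2$ and every $T$.

\begin{theorem}\label{thm:small}
In each of the following settings, the law of $(y_1,\dots,y_T)$ can be learned within total variation $\epsilon$ in polynomial time.
\begin{enumerate}
\item The HMM is arbitrary and unperturbed, stationary or not. With $y_t$, the learner sees a signal $b_t\in\{1,2,3\}$, drawn independently from column $x_t$ of one matrix $S$. The matrix $S$ is the $\sigma$-perturbation of an arbitrary $3\times k$ column stochastic matrix.
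\item The transitions are arbitrary, and $O_1,\dots,O_T$ are independent $\sigma$-perturbations of arbitrary observation matrices.
\end{enumerate}
\end{theorem}

\section{Conclusion}
One small perturbation of the observation matrix makes a stationary HMM learnable in polynomial time on all strings that omit three letters, whatever its transition matrix. The result has limits. The exponent is very large, and the output is an evaluator and sampler rather than an HMM. We also do not learn the entire law of a perturbed stationary model whose samples exhaust the alphabet. In particular, our results leave open the binary stationary case without a side signal. There the perturbation acts inside each interval as well as at its ends, and our argument does not separate the two effects.

\begin{thebibliography}{99}
\bibitem{AKMPSV} A. Ahmadinejad, J. Kelner, J. Murtagh, J. Peebles, A. Sidford, S. Vadhan. High-precision estimation of random walks in small space. FOCS, 2020.
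\bibitem{AK} B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.} 74, 2008.
\bibitem{Ball} K. Ball. Cube slicing in $\R^n$. \emph{Proc. Amer. Math. Soc.} 97, 1986.
\bibitem{BCPV} A. Bhaskara, A. Chen, A. Perreault, A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. FOCS, 2019. arXiv:1811.12361.
\bibitem{Cheng} Y. Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959, 2026.
\bibitem{CDRST} G. Cohen, D. Doron, O. Renard, O. Sberlo, A. Ta-Shma. Error reduction for weighted PRGs against read once branching programs. CCC, 2021.
\bibitem{Flanders} H. Flanders. On spaces of linear transformations with bounded rank. \emph{J. London Math. Soc.} 37, 1962.
\bibitem{FKRRSS} Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. Efficient learning of typical finite automata from random walks. STOC, 1993.
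\bibitem{HMT} N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. \emph{SIAM Review} 53, 2011.
\bibitem{HRS} S. Holtz, T. Rohwedder, R. Schneider. On manifolds of tensors of fixed TT-rank. \emph{Numer. Math.} 120, 2012.
\bibitem{HKZ} D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. \emph{J. Comput. Syst. Sci.} 78, 2012.
\bibitem{HGKD} Q. Huang, R. Ge, S. Kakade, M. Dahleh. Minimal realization problems for hidden Markov models. arXiv:1411.3698, 2014.
\bibitem{KKMZ} S. Kakade, A. Krishnamurthy, G. Mahajan, C. Zhang. Learning hidden Markov models using conditional samples. COLT, 2023. arXiv:2302.14753.
\bibitem{KMRRSS} M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. STOC, 1994.
\bibitem{LM} A. Liu, A. Moitra. Model stealing for any low-rank language model. STOC, 2025. arXiv:2411.07536.
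\bibitem{MR} E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. STOC, 2005.
\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'Analyse Fonctionnelle, 1980--81.
\bibitem{PV} E. Pyne, S. Vadhan. Pseudodistributions that beat all pseudorandom generators. CCC, 2021.
\bibitem{SKLV} V. Sharan, S. Kakade, P. Liang, G. Valiant. Learning overcomplete HMMs. NeurIPS, 2017. arXiv:1711.02309.
\bibitem{ST} D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. \emph{J. ACM} 51, 2004.
\bibitem{VC} V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 1971.
\end{thebibliography}

\appendices

\section{The fitting subroutine}\label{app:fit}
Let $b=(b_n)$ be a list of at most $D$ evaluable functions. Assume $|b_n|\le H\nu$ for a distribution $\nu$ that can be evaluated and sampled. The target $F$ is given by \emph{weighted samples}: independent pairs $(W,\omega)$ with $|\omega|\le H$ and $\E[\omega\mathbf 1\{W=w\}]=F(w)$. For a vector $\theta$, put $s_\theta(w)=\operatorname{sign}\langle\theta,b(w)\rangle\in\{\pm1\}$.

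\begin{algorithm}[H]
\caption{Fit, with tolerance $\xi$ and radius $R'$}
\begin{enumerate}
\item Draw $w_1,\dots,w_M\sim\nu$, and define $\widehat v(\theta)=M^{-1}\sum_n s_\theta(w_n)\,b(w_n)/\nu(w_n)$.
\item Find at most $D$ vectors $\theta_j$ such that every $\widehat v(\theta)$ is a combination of the $\widehat v(\theta_j)$ with coefficients in $[-2,2]$.
\item From fresh weighted samples, estimate each $\langle s_{\theta_j},F\rangle$ to accuracy $\xi$. Call the estimates $F_j$.
\item Minimize $\max_j|\langle c,\widehat v(\theta_j)\rangle-F_j|$ over $\|c\|_1\le R'$, up to additive error $\xi$. Return $\sum_nc_nb_n$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:fit}
Fit runs in time $\poly(D,H,R',1/\xi,1/\beta)$. If $F$ is within $\xi$ of $R'\aco\{b_n\}$, the output is within $17D\xi$ of $F$ with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
Put $v(\theta)=\sum_ws_\theta(w)b(w)$. By Lemma~\ref{lem:prob}(1) and Hoeffding's inequality, polynomially many samples ensure, with probability $1-\beta$, that Step 3 succeeds and that $\sup_\theta\|\widehat v(\theta)-v(\theta)\|_\infty\le\xi/R'$.

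On the finite set of all values of $\widehat v$, the functional $\langle\theta,\cdot\rangle$ is maximized at $\widehat v(\theta)$. The maximum vanishes only if $\theta$ is orthogonal to every $b(w_n)$, so the span of this set is known. Lemma~\ref{lem:span}(3) therefore implements Step 2. The subgradient method implements Step 4.

Let $c^*$ witness the hypothesis. Its objective value is at most $3\xi$, so that of $c$ is at most $4\xi$. For $\theta=c-c^*$, this gives $|\langle\theta,\widehat v(\theta_j)\rangle|\le7\xi$ for all $j$. Hence
\[
\Big\|\sum_n\theta_nb_n\Big\|=\langle\theta,v(\theta)\rangle\le\langle\theta,\widehat v(\theta)\rangle+2\xi\le14D\xi+2\xi .
\]
Adding the error $\xi$ of $c^*$ completes the proof.
\end{proof}

\section{Proofs}\label{app:proofs}
With $D$ as in \eqref{eq:D}, define in order
\begin{gather*}
K=2^{13}\Phi T^3k^9/\delta,\qquad K_1=2TdkK,\qquad K_2=4K_1^3/\rho,\qquad \beta=\delta/(14T^4k^2),\\
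K_3=144k^4D\sqrt T/(\rho\beta)^2,\qquad K_4=128K_2K_3,\qquad \tau_0=1/\lceil17DT(2kTK_4)^{13}/\epsilon\rceil,\\
\eta=\tau_0^{12},\qquad \Lambda=K_2K_3^7\tau_0^{-5},\qquad R=13(3kT\Lambda)^{13},\qquad \xi_1=4\sqrt{T\eta}/(\rho\beta).
\end{gather*}
These quantities and their inverses are polynomially bounded. Step 1 of Algorithm~\ref{alg:main} calls Fit with tolerance $\eta/(17D)$ and radius $R$. Step 3 calls it with tolerance $2\xi_1$ and radius $\sqrt m\,R$. Each call is allowed failure probability $\beta$.

We begin with two lemmas needed for Theorem~\ref{thm:pieces}.

\begin{lemma}[Lines of low-rank matrices]\label{lem:pencil}
Let $X_0$ and $Y$ be real matrices of equal size and rank at most $k$. For all $s\in\R$ outside a set of measure at most $2^{11}k^7/K$, the matrix $X=X_0+sY$ satisfies
\begin{equation}\label{eq:split}
Y\in K\aco\{(Xa)b^\top\}+K\aco\{b(X^\top a)^\top\},
\end{equation}
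where $a$ and $b$ range over vectors with $\|a\|_\infty\le1$ and $\|b\|_1\le1$.
\end{lemma}

\begin{proof}
Let $n=2k$ and $\zeta=4n^4/K$. We first treat $n\times n$ matrices.

For $1\le r\le n$, let $C_r(s)$ be the matrix of $r\times r$ minors of $X_0+sY$, with the spectral norm. It is a polynomial of degree at most $r$, so its values span at most $r+1$ dimensions. Lemma~\ref{lem:span}(2) gives $C_r(s)=\sum_jq_j(s)E_j$ with at most $r+1$ terms, $\|E_j\|=1$ and $|q_j(s)|\le\|C_r(s)\|$.

Over all $r$, the nonzero polynomials $q_j$ have at most $2n^3$ complex roots. Exclude every real $s$ within $\zeta$ of a root. The excluded measure is at most $4n^3\zeta=2^{11}k^7/K$. For the remaining $s$ we have $|q_j'(s)|\le(r/\zeta)|q_j(s)|$, and so
\begin{equation}\label{eq:logder}
\|C_r'(s)\|\le L\|C_r(s)\|,\qquad L=2n^2/\zeta .
\end{equation}

Fix such an $s$. Orthogonal changes of basis preserve \eqref{eq:logder}, so assume that $X$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_n\ge0$. Then $\|C_r(s)\|=\lambda_1\cdots\lambda_r$. We claim that
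\begin{equation}\label{eq:entry}
|Y_{ij}|\le2L\lambda_{\min(i,j)} .
\end{equation}
Let $\ell$ be the rank of $X$. There are three cases.
\begin{itemize}
\item Suppose $i\ne j$ and $r=\min(i,j)\le\ell$. The minor with rows $1,\dots,r-1,i$ and columns $1,\dots,r-1,j$ has derivative $\lambda_1\cdots\lambda_{r-1}Y_{ij}$. Thus $|Y_{ij}|\le L\lambda_r$.
\item Suppose $i,j>\ell$. The same computation with $r=\ell+1$ gives $Y_{ij}=0$.
\item Suppose $i=j\le\ell$. For $r\le\ell$, the leading principal minor of order $r$ gives $|\sum_{p\le r}Y_{pp}/\lambda_p|\le L$. Subtracting consecutive sums gives $|Y_{ii}|\le2L\lambda_i$.
\end{itemize}

Put $N_{ij}=Y_{ij}/\lambda_i$ for $i\le j$ and $M_{ij}=Y_{ij}/\lambda_j$ for $i>j$, with $0/0=0$ and all other entries zero. Then $Y=XN+MX$. By \eqref{eq:entry}, $M$ and $N$ have Frobenius norm at most $2nL$. In the original bases, the absolute values of the entries of each therefore sum to at most $2n^2L=K$.

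Now let the matrices have any size. Apply Lemma~\ref{lem:span}(2) to the joint column space of $X_0$ and $Y$ in $\ell_1$. After padding with zeros, we obtain $U$ with $n$ columns of $\ell_1$ norm at most $1$, and $U^*$ with $n$ rows of $\ell_\infty$ norm at most $1$, such that $UU^*$ fixes that space. Choose $V,V^*$ likewise for the joint row space. Apply the preceding argument to $U^*(X_0+sY)V^{*\top}$, and multiply by $U$ and $V^\top$. This gives
\[
Y=XV^{*\top}NV^\top+UMU^*X .
\]
Expanding over the entries of $N$ and $M$ proves \eqref{eq:split}.
\end{proof}

A function on $\Sigma^{[1,n]}$ has a matrix at each cut $1\le u<n$, with rows indexed by $\Sigma^{[1,u]}$ and columns by $\Sigma^{[u+1,n]}$.

\begin{lemma}[Joining the cuts]\label{lem:glue}
Let $X,Y$ be functions on $\Sigma^{[1,n]}$ of norm at most $1$, with $1\le n\le T$. Suppose that at every cut $X$ has rank at most $k$ and \eqref{eq:split} holds. Then for every $\tau>0$, the function $Y$ is within $K_1\tau$ of
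\[
(K_1/\tau)\aco\{F\ot\mathbf 1_a\ot F'\},
\]
where $u\in[1,n]$, $a\in\Sigma$, and $F,F'$ are pieces of $X$ on $[1,u-1]$ and $[u+1,n]$.
\end{lemma}

\begin{proof}
Let $\mc L_u$ and $\mc R_u$ be the sets of pieces of $X$ on $[1,u]$ and $[u+1,n]$. Let $\mc B$ denote the unit ball on the appropriate interval. By hypothesis, $Y=Y_u'+Y_u''$ with
\[
Y_u'\in K\aco(\mc L_u\ot\mc B),\qquad Y_u''\in K\aco(\mc B\ot\mc R_u).
\]
This also holds for $u=0$ and $u=n$, with $Y_0'=Y_n''=Y$ and $Y_0''=Y_n'=0$. Hence $Y=\sum_{u=1}^nZ_u$, where
\[
Z_u=Y_{u-1}'-Y_u'=Y_u''-Y_{u-1}''.
\]

Let $Z$ be obtained from $Z_u$ by fixing its $u$-th letter. Fixing the last letter of an element of $\mc L_u$ gives an element of $\mc L_{u-1}$, and the symmetric statement holds on the right. The two expressions for $Z_u$ therefore show that
\[
Z\in2K\aco(\mc L_{u-1}\ot\mc B)\qquad\text{and}\qquad Z\in2K\aco(\mc B\ot\mc R_u).
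\]
Apply the map $\Pi$ of Lemma~\ref{lem:trunc}, for the set $\mc L_{u-1}$, to the left variables of $Z$. By the first inclusion, $Z$ moves by at most $2Kk\tau$. By the second, its image lies in $(2Kk/\tau)\aco(\mc L_{u-1}\ot\mc R_u)$. Sum over the at most $Td$ choices of position and letter.
\end{proof}

\noindent\textbf{(Proof of Theorem~\ref{thm:pieces})}

For interior $I=[s,t]$, put $F_{ij}=\pi_{s-1}(j)G_I^{ij}$ and $F_i=\sum_jh_jF_{ij}$, so that $f_I=\sum_ig_iF_i$. These functions have norm at most $1$. By the Markov property, they have rank at most $k$ at every cut, for all real $g$ and $h$.

As a function of $g_i$, $f_I$ is a line with direction $F_i$. As a function of $h_j$, $F_i$ is a line with direction $F_{ij}$. Each line is determined by the corresponding sigma-field of Definition~\ref{def:smooth}. By Lemma~\ref{lem:pencil}, \eqref{eq:split} fails for a given line and cut with probability at most $2^{11}k^7\Phi/K$. There are at most $2T^3k^2$ such pairs, so the total failure probability is at most $\delta/2$. Assume that no failure occurs.

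Apply Lemma~\ref{lem:glue} to $(f_I,F_i)$ with parameter $\tau^2$. It places $F_i$ within $K_1\tau^2\le1$ of $K_1\tau^{-2}\mc C_I^3(f_I)$.

Now sum a product of at most three pieces or letters against a test $|\chi|\le1$ on a suffix of $I$. The factors wholly inside the suffix have norm at most $1$, so summing them out leaves a test bounded by $1$ on at most one remaining factor. A piece summed against such a test is again a piece. The same holds for prefixes. Such sums do not increase norms. Consequently every piece of $F_i$ on a prefix or suffix $J$ is within $K_1\tau^2$ of $K_1\tau^{-2}\mc C_J^3(f_I)$.

It follows that each product $F\ot\mathbf 1_a\ot F'$ of a prefix piece of $F_i$, a letter and a suffix piece of $F_i$ is within $3K_1\tau^2$ of $K_1^2\tau^{-4}\mc C_I^7(f_I)$. Apply Lemma~\ref{lem:glue} to $(F_i,F_{ij})$ with parameter $\tau$, and substitute these approximations. Then $F_{ij}$ is within $K_1\tau+3K_1^2\tau$ of $K_1^3\tau^{-5}\mc C_I^7(f_I)$. Divide by $\pi_{s-1}(j)\ge\rho$. \qed

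\medskip
\noindent\textbf{(Proof of Lemma~\ref{lem:reduce})}

Let $I'\subsetneq I$ be interior, and apply Theorem~\ref{thm:pieces} with $\tau=\tau_0$. By $(A_{I'})$, each piece can be replaced by a combination of atoms with error $K_3\tau_0^6\le1$. A product of at most seven factors then changes by at most $127K_3\tau_0^6$. We obtain functions $\widehat G_{I'}^{ij}$ with
\begin{equation}\label{eq:coarse}
\|G_{I'}^{ij}-\widehat G_{I'}^{ij}\|\le K_4\tau_0 .
\end{equation}
Each is a combination of products of at most seven letters or atoms. Its \emph{coefficient mass}, the sum of the absolute values of the coefficients, is at most $\Lambda$.

Consider block lower triangular matrices indexed by pairs (time in $I$, state), whose entries in block $(q,p)$ are functions on $\Sigma^{[p,q-1]}$. Entries multiply by $\ot$, with factors placed in time order. Give such a matrix the largest column sum of the norms of its entries. This norm is submultiplicative. Define
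\[
M_{(q,i),(p,j)}(w)=\PP(z_{[p,q-1]}=w,\ x_q=i\mid x_p=j),\qquad q\ge p,
\]
and let $A$ consist of the blocks of $M$ with $q=p+1$. Then $M(\mathrm{Id}-A)=(\mathrm{Id}-A)M=\mathrm{Id}$, $\|A\|\le1$ and $\|M\|\le T$.

For $q\ge p+2$, the displayed entry equals
\[
\Big(\sum_a\PP(z_p=a\mid x_p=j)\mathbf 1_a\Big)\ot G_{[p+1,q-1]}^{ij}.
\]
Replace $G$ by $\widehat G$ in these entries to obtain $\widehat M$, and set
\[
\Delta=\mathrm{Id}-\widehat M(\mathrm{Id}-A)=(M-\widehat M)(\mathrm{Id}-A).
\]
By \eqref{eq:coarse}, $\|\Delta\|\le2kTK_4\tau_0$. Iterating $M=\widehat M+\Delta M$ gives
\[
\Big\|M-\sum_{n=0}^{12}\Delta^n\widehat M\Big\|=\|\Delta^{13}M\|\le T(2kTK_4)^{13}\tau_0\,\eta\le\frac{\eta}{17D}.
\]

The entries of $\widehat M$ use at most $8$ factors, and those of $\Delta$ use at most $9$. Both matrices have coefficient mass at most $3kT\Lambda$ in each column. The displayed sum therefore uses at most $12\cdot9+8=116$ factors and has mass at most $R$ in each column. Finally, the function \eqref{eq:H} equals
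\[
\sum_{i,j}v_iu_j\,M_{(t,i),(s,j)}\ot\Big(\sum_a\PP(z_t=a\mid x_t=i)\mathbf 1_a\Big).
\]
Substituting the sum for $M$ adds one factor and increases neither the error nor the mass. This proves $(B_I)$. \qed

\medskip
\noindent\textbf{(Proof of Lemma~\ref{lem:stage})}

\emph{Access for Fit.} Define $\nu_J$ as follows. Choose a uniform element of $\mc D_J$, copy its letter factors, and fill the interval $J'$ of each atom factor with a sample from $\mu_{J'}$. Every element of $\mc D_J$ is bounded in absolute value by $DB^{117}\nu_J$. The data give weighted samples for $P_I$ and $f_I$, with weights in $\{0,1\}$. Since $|\widehat\varphi_p|\le B\mu_J$, a sample $W\sim\mu_J$ with weight $\widehat\varphi_p(W)/\mu_J(W)$ is a weighted sample for $\widehat\varphi_p$.

\emph{Steps 1 and 2.} By $(B_I)$ and Lemma~\ref{lem:fit}, both fits in Step 1 have error at most $\eta$, except with probability $2\beta$. Condition on this event. If $v,\widehat v$ are nonnegative vectors and $q$ is a probability vector with $\widehat v=\|\widehat v\|_1q$, then
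\begin{equation}\label{eq:norm}
\big\|\,\|v\|_1q-v\,\big\|_1\le2\|\widehat v-v\|_1 .
\end{equation}
Apply this to $P_I(w,\cdot)$ and the positive part of $\widetilde P_I(w,\cdot)$, and sum over $w$. We get
\[
\|\mu_I-P_I\|\le\|\mu_{[s,t-1]}-P_{[s,t-1]}\|+2\eta\le2|I|\eta .
\]

\emph{The sampled functions.} Fix $J=[s',t']\subseteq I$. Write $P^\circ=P_{J^-}\ot P_{J^+}$ and $\mu^\circ=\mu_{J^-}\ot\mu_{J^+}$, so that $\|\mu^\circ-P^\circ\|\le2T\eta$. Define
\[
\psi_{l,r}=\rho f_I(l,\cdot,r)/P^\circ(l,r),
\]
with $\psi_{l,r}=0$ if the denominator vanishes. In that case the numerator vanishes too. The function $\psi_{l,r}$ is nonnegative. It belongs to $\mc H_J$, with
\[
u_j=\frac{\PP(y_{s-1}\in E_-,\,z_{J^-}=l,\,x_{s'}=j)}{P_{J^-}(l)},\qquad
v_i=\frac{\rho\,\PP(z_{J^+}=r,\,y_{t+1}\in E_+\mid x_{t'}=i)}{P_{J^+}(r)} .
\]

Write $\psi_n=\psi_{l_n,r_n}$. Before clipping, the expected distance from $\widehat\psi_n$ to $\psi_n$ is at most
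\[
\sum_{l,r}\big\|\rho\widetilde f_I(l,\cdot,r)-\mu^\circ(l,r)\psi_{l,r}\big\|\le\eta+2T\eta .
\]
Since $0\le\psi_n\le P_J/\rho$, clipping adds at most $\|P_J-\mu_J\|/\rho$. Thus $e_n=\widehat\psi_n-\psi_n$ satisfies $\E\|e_n\|\le5T\eta/\rho$ and $|e_n|\le(\mu_J+P_J)/\rho$.

\emph{The atoms.} Put $\varphi_p^\circ=m^{-1/2}\sum_n\gamma_{pn}\psi_n$. The $\gamma_{pn}$ are independent and centered, so two applications of Cauchy--Schwarz give
\[
\E\|\widehat\varphi_p-\varphi_p^\circ\|\le\sum_w\big(\E\,e_1(w)^2\big)^{1/2}\le\Big(\frac2\rho\cdot\frac{5T\eta}{\rho}\Big)^{1/2}\le\beta\xi_1 .
\]
Except with probability $k^2\beta$, all these distances are at most $\xi_1$. By $(B_J)$, $\varphi_p^\circ$ is within $\sqrt m\,\eta\le\xi_1$ of $\sqrt m\,R\aco\mc D_J$. Hence the hypothesis of Lemma~\ref{lem:fit} holds in Step 3(c). The final clipping cannot increase the distance to $\widehat\varphi_p$. Except with a further probability $k^2\beta$,
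\begin{equation}\label{eq:atom}
\|\varphi_{I,J,p}-\varphi_p^\circ\|\le35D\xi_1\qquad\text{for all }p .
\end{equation}

\emph{Pieces are close to sample averages.} The pieces of $f_I$ on $J$ lie in the span of $\mc H_J$. By Lemma~\ref{lem:span}(1), at most $k^2$ fixed pieces generate all the others with coefficients in $[-1,1]$. Let $F$ be one of them, with test $\chi$. Then $\rho F=\E_{P^\circ}[\chi(l,r)\psi_{l,r}]$. Changing $P^\circ$ to $\mu^\circ$ costs at most $2T\eta$. Since $\psi_{l,r}\le P_J/\rho$, the average of $m$ samples differs from its mean by at most $1/(\rho\sqrt m)$ in expected norm. Except with probability $k^2\beta$, all the chosen pieces therefore satisfy
\begin{equation}\label{eq:avg}
\Big\|\rho F-\frac1m\sum_n\chi(l_n,r_n)\psi_n\Big\|\le2T\eta+\frac{\sqrt\eta}{\rho\beta}\le\xi_1 .
\end{equation}

\emph{Sample averages are combinations of the $\varphi_p^\circ$.} Condition on the pairs $(l_n,r_n)$. Let $\Psi$ have columns $\psi_n$ and rank $\ell\le k^2$. We may assume $\ell\ge1$. Let the columns of $V\in\R^{m\times\ell}$ be an orthonormal basis of its row space. Let $W$ be the square matrix with columns $V^\top\gamma_p$, $p\le\ell$.

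By Lemma~\ref{lem:prob}(2), each column of $W$ is at Euclidean distance more than $\beta$ from the span of the others, except with total probability $2k^2\beta$. The rows of $W^{-1}$ then have Euclidean norm at most $1/\beta$. For every $a\in[-1,1]^m$,
\[
\frac1m\Psi a=\sum_{p\le\ell}c_p\varphi_p^\circ,\qquad c=m^{-1/2}W^{-1}V^\top a,\qquad |c_p|\le1/\beta .
\]
Combine this with \eqref{eq:atom} and \eqref{eq:avg}. Every piece on $J$ is within $36k^4D\xi_1/(\rho\beta)=K_3\sqrt\eta$ of $(k^4/(\rho\beta))\aco\{\varphi_{I,J,p}\}$. This proves $(A_I)$. The total failure probability is at most $2\beta+5T^2k^2\beta\le\delta/(2T^2)$. \qed

\medskip
\noindent\textbf{(Proof of Theorem~\ref{thm:probes})}

Condition on a model satisfying Theorem~\ref{thm:pieces}. Apply Lemmas~\ref{lem:reduce} and~\ref{lem:stage} by induction over the at most $T^2$ stages. Their hypotheses on earlier stages are vacuous when $|I|=1$. With overall probability at least $1-\delta$, we obtain $\|\mu_{[1,T]}-P_{[1,T]}\|\le2T\eta\le2\epsilon$.

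It remains to bound the cost of evaluating the polynomially many stored functions $\widetilde P_I$, $\widetilde f_I$, $\mu_I$ and $\varphi_{I,J,p}$. Given a string $w$, consider its substrings, kept in position, with the last letter replaced by an arbitrary letter. There are at most $dT^2$ such strings, and repeating the operation produces no others. On any of them, a stored function is computed in polynomial time from earlier stored functions on strings of the same family. A table filled in order of creation therefore evaluates all of them in polynomial time. Step 2 lets us sample each $\mu_I$ letter by letter. Lemma~\ref{lem:fit} now bounds the running time. \qed

\medskip
\noindent\textbf{(Proof of Theorem~\ref{thm:merged})}

Let $U$ be uniform on the probability simplex in $\R^d$, and let $a\ne a'$. Given all other coordinates, $U_a$ is uniform on $[0,U_a+U_{a'}]$. The sum $U_a+U_{a'}$ has law $\mathrm{Beta}(2,d-2)$, or equals $1$ if $d=2$. Hence
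\begin{equation}\label{eq:simplex}
\E\,\frac{1}{\sigma(U_a+U_{a'})}=\frac{d-1}{\sigma}.
\end{equation}

Choose a representative in each class of $\kappa$. There are two distinct letters $a,b$ that are not representatives. Let $a',b'$ be their representatives, which may coincide. Take $E_-=\{a\}$ and $E_+=\{b\}$.

For the coordinate $h_j=O_{a,j}$, condition on all entries of $O$ except $O_{a,j}$ and $O_{a',j}$. Their sum is then determined, and so is the law of $\kappa(y_t)$ in every state. This determines all $G_I^{ij}$. The other coordinates of $(g,h)$ are also determined, since $b\notin\{a,a'\}$, and $\pi$ is not random. The same argument applies to $g_i=O_{b,i}$. By \eqref{eq:simplex} the probes are $(d/\sigma)$-smooth, and Theorem~\ref{thm:probes} applies. \qed

\medskip
\noindent\textbf{(Proof of Theorem~\ref{thm:main})}

For each triple $S\subseteq[d]$, let $\kappa_S$ merge the letters of $S$ and keep the others distinct. Apply Theorem~\ref{thm:merged} with accuracy $\epsilon'=\epsilon/(4Td^3)$ and failure probability $\delta/d^3$. With probability at least $1-\delta$, all runs succeed. Their outputs $\mu^S$ have prefix marginals $\mu^S_{[1,t]}$ that can be evaluated in polynomial time.

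Call a string \emph{good} if it omits at least three letters, and let $S(w)$ be its first omitted triple. Write $p(w)=\PP(y_{[1,t]}=w)$ for $w\in[d]^t$. A good string is the only preimage of $\kappa_{S(w)}(w)$. Define
\[
\widehat p(w)=\mu_{[1,t]}^{S(w)}\big(\kappa_{S(w)}(w)\big),\qquad p^*(w)=p(w)
\]
for good $w$, and set both to zero otherwise. At each length, $\|\widehat p-p^*\|\le2d^3\epsilon'$. Return the distribution whose next-letter law $q(\cdot\mid w)$ is $\widehat p(w,\cdot)$ normalized, or uniform if that vector vanishes.

Couple this distribution with the true one, using a maximal coupling of the next letters while the prefixes agree. Every prefix of a good string is good. So the probability of disagreement is at most
\[
u_T+\sum_{t=1}^T\ \sum_{wa\in[d]^t}\big(p^*(wa)-p(w)q(a\mid w)\big)_+ .
\]
Since $p(w)\ge\sum_ap^*(wa)$, inequality \eqref{eq:norm} bounds each inner sum by $4d^3\epsilon'$. The total is at most $u_T+\epsilon$. \qed

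\medskip
\noindent\textbf{(Proof of Theorem~\ref{thm:small})}

In setting (1), regard $(y_t,b_t)$ as one output, and let $\kappa$ discard $b_t$. Use the probes $\{b_t=1\}$ and $\{b_t=2\}$. The transfer probabilities do not depend on $S$. Apply \eqref{eq:simplex} to the pairs $(1,3)$ and $(2,3)$ in each column of $S$. The probes are $(3/\sigma)$-smooth.

In setting (2), let $\kappa$ be the identity and $E_-=E_+=\{1\}$. The functions $G_{[s,t]}^{ij}$ involve neither $O_{s-1}$ nor $O_{t+1}$. Applying \eqref{eq:simplex} to the pair $(1,2)$ in each column of these two matrices shows that the probes are $(d/\sigma)$-smooth. Theorem~\ref{thm:probes} completes both cases. \qed

\section{Auxiliary lemmas}

\begin{lemma}[Bases and spanners]\label{lem:span}
\leavevmode
\begin{enumerate}
\item A compact set spanning an $r$-dimensional space contains $r$ points that generate all its points with coefficients in $[-1,1]$ \cite{AK}.
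\item (Auerbach's lemma, with Hahn--Banach.) A finite-dimensional subspace of a normed space has a basis of unit vectors whose coordinate functionals extend to the whole space with norm $1$.
\item Given a linear optimization oracle for a compact set spanning $\R^r$, one can find $r$ oracle outputs that generate the set with coefficients in $[-2,2]$, using $\poly(r)$ operations and oracle calls \cite{AK}.
\end{enumerate}
\end{lemma}

\begin{lemma}[Truncated projection]\label{lem:trunc}
Let $\mc L$ be a compact symmetric convex subset of the unit ball $\mc B$ of a finite-dimensional $\ell_1$ space, spanning at most $k$ dimensions. For every $\tau>0$, there is a linear map $\Pi$ with $\Pi\mc B\subseteq(k/\tau)\mc L$ and $\|\Pi F-F\|\le k\tau$ for all $F\in\mc L$.
\end{lemma}

\begin{proof}
Let the columns of $C$ be points of $\mc L$ given by Lemma~\ref{lem:span}(1). Let $U$ and $U^*$ be the basis and coordinate functionals of their span given by Lemma~\ref{lem:span}(2). Put $W=U^*C$, so that $C=UW$. Let $W^+$ be the pseudoinverse of $W$ after discarding its singular values below $\tau$, and set $\Pi=CW^+U^*$.

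For $b\in\mc B$, we have $\|U^*b\|_2\le\sqrt k$, and hence $\|W^+U^*b\|_1\le k/\tau$. For $F=Cc$ with $\|c\|_\infty\le1$, we have
\[
\|\Pi F-F\|=\|U(WW^+W-W)c\|\le\sqrt k\cdot\tau\cdot\sqrt k .\qedhere
\]
\end{proof}

\begin{lemma}[Probability bounds]\label{lem:prob}
\leavevmode
\begin{enumerate}
\item (Uniform convergence \cite{VC}.) Let $\mc S$ be a class of sign functions of VC dimension at most $D$, such as the signs of linear forms on $\R^D$. Let $x$ be a fixed function with $|x|\le H$. With probability at least $1-\beta$ over $M\ge2$ independent samples, the empirical means of all products $sx$, $s\in\mc S$, differ from their expectations by $O\big(H\sqrt{(D\log M+\log(1/\beta))/M}\big)$.
\item (Cube slicing \cite{Ball}.) If $\gamma$ is uniform on $[-1,1]^m$ and $\|\theta\|_2=1$, then $\langle\theta,\gamma\rangle$ has density at most $1/\sqrt2$.
\end{enumerate}
\end{lemma}

\end{document}
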